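# Telling Confusion from Carelessness: Minimax Rates for Worker Reliability in Top-$T$ Crowdsourcing

Claude

*Autonomous unpublished manuscript*

## Abstract

In the top-two crowdsourcing model of Jeong and Chung, a wrong answer comes either from an unreliable worker or from a confusing task. We ask how well these two causes can be separated when tasks receive too few answers to be solved individually. We answer this for the top-$T$ model and for every allocation $(d_1,\dots,d_m)$ of answers to tasks. The minimax squared error for the average worker reliability has order $(\sum_{j:d_j>T}d_j^T)^{-1/T}$, so the effective sample size is an $\ell_T$ norm of the allocation rather than its sum. In the top-two model, two answers per task never suffice. Three do, but the optimal error is $m^{-1/4}$ rather than the $m^{-1/2}$ of the Dawid–Skene model. We also determine the minimax rate for the whole reliability vector and show that the rates improve when tasks are more confusing. A two-stage algorithm attains the rates in linear time plus one polynomial root computation. The lower bound for the average reliability also covers adaptive task assignment.

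## 1. Introduction

Disagreement in a crowd can be blamed on the workers or on the tasks, and applications depend on how the blame is divided. 1) A platform that pays workers by reliability should not charge them for ambiguous questions. 2) A soft label should retain the ambiguity of its example but not the guessing of its annotators. A common error in the reliability estimates biases all payments, and all soft labels, in the same direction.

Jeong and Chung (2023) introduced the top-two model to separate the two effects. Worker $i$ answers seriously with probability $p_i$ and otherwise guesses uniformly. A serious answer to task $j$ is one of two plausible choices, with probabilities $q_j$ and $1-q_j$. Their guarantee for estimating $p$ first recovers both plausible answers of every task, and it uses at least order $\log m$ answers on each of the $m$ tasks.

Can the two effects be separated without solving the tasks, and how accurately? The obstacle is a scale ambiguity. Lowering all reliabilities by a common factor has exactly the same effect as moving all tasks toward the uniform distribution. Only the limit on the number of plausible answers fixes this factor.

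We determine how much information that limit provides. Suppose there are $n$ workers, each task has at most $T$ plausible answers, and task $j$ goes to $d_j$ random workers. For a fixed number of choices, the minimax mean squared error per worker has order

$$
\min\Bigg\{1,\ \frac{n}{\sum_{j:\,d_j\ge2}d_j}+\Big(\sum_{j:\,d_j>T}d_j^{\,T}\Big)^{-1/T}\Bigg\}.
$$

The first term is the cost of comparing workers with each other. The second is the cost of telling confusion from carelessness. Our contributions are the following.

- *Threshold and rate.* Consistent estimation is possible with $T+1$ answers per task and impossible with $T$. With $d>T$ answers per task, the optimal error for the average reliability is $d^{-1/2}m^{-1/(2T)}$.
- *Algorithm.* We estimate the missing scale from the complex roots of one polynomial of degree $T+1$. With equal redundancies, the same estimator attains faster, optimal rates on more confusing tasks, up to the parametric rate.
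- *Allocation.* For the average reliability in the top-two model, one task answered by $\sqrt m$ workers is worth as much as $m$ tasks answered by three. Concentrating the budget on few tasks is optimal even among adaptive schemes.

## 2. Related works

**Top-two model.** The closest work is Jeong and Chung (2023). Their Corollary 1 and Lemma 1 give $\|\hat p-p\|_\infty\le\delta$ from order $\delta^{-2}\log m$ answers per task. Under their sampling scheme, and at constant confidence, we need order $\max\{1,\delta^{-2}(m^{-1/2}+n\log n/m)\}$. Their lower bounds concern label recovery rather than $p$. They also propose the top-$T$ extension and leave its analysis open.

**Worker reliability and task difficulty.** In the model of Dawid and Skene (1979), reliabilities can be estimated at rate $m^{-1/2}$ (Zhang et al., 2016; Bonald and Combes, 2017). Three informative labels identify the noise when each item has one true label (Liu et al., 2022). Our first stage applies the triangular estimator of Bonald and Combes to blocks of workers. In our model it determines $p$ only up to scale. Khetan and Oh (2016) study binary tasks of varying difficulty, with label recovery as the goal.

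**Mixture models.** Identifying a mixing proportion through a zero of one component is the irreducibility idea of Blanchard et al. (2010), which our preliminary estimate uses. Vandermeulen and Scott (2019) determine the group size that identifies a mixture with a given number of components. Here the number of distinct tasks is unrestricted.

Lindsay (1989) estimates the common variance of a Gaussian mixture by an extreme root of a moment polynomial, and our second stage is in that spirit. Slow rates for overfitted mixtures, their improvement under separation, and lower bounds by moment matching appear in Chen (1995), Heinrich and Kahn (2018), and Wu and Yang (2020). We borrow the moment-matching method. To our knowledge, the threshold and rates below are new, including for $T=2$.

**Notation.** We write $e_k$ for the standard basis of $\mathbb R^K$, $u=(1/K,\dots,1/K)$, $a\wedge b=\min\{a,b\}$, and $1/0=\infty$. Constants, including those in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on the parameters $K,T,\eta$ defined below. For a random variable, $X=O_*(\epsilon)$ means that $(\mathbb E|X|^\nu)^{1/\nu}\le C_\nu\epsilon$ for every $\nu\ge2$. By Hölder's inequality, such bounds can be multiplied.

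## 3. Model and Problem Setup

Fix integers $K>T\ge2$ and $\eta\in(0,1/(2T)]$. Task $j\in[m]$ has an unknown probability vector $\pi_j$ on $[K]$ with at most $T$ nonzero entries. It is assigned to a uniformly random set $W_j$ of $d_j$ of the $n$ workers, independently of other tasks. Given the assignment, the answers are independent and

$$
\mathbb P(A_{ij}=k)=p_i\pi_{jk}+\frac{1-p_i}{K},\qquad i\in W_j. \tag{1}
$$

The top-two model is the case $\pi_j=q_je_{g_j}+(1-q_j)e_{h_j}$. As in Jeong and Chung, $p$ lies in

$$
\mathcal P=\{p\in[0,1]^n:\|p\|_2\ge\eta\sqrt n\}.
$$

Throughout, we assume $n\ge B:=\lceil4(T+2)/\eta^2\rceil$.

For $\ell\in[T]$, let $\mathcal S_\ell$ be the set of probability vectors with at most $T$ nonzero entries, of which at least $T+1-\ell$ are at least $\eta$. Then $\mathcal S_T$ is the unrestricted top-$T$ model, and smaller $\ell$ forces more confusion.

Write $\bar p=\frac1n\sum_ip_i$. We study

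$$
\mathcal R_{\rm av}=\inf\sup\mathbb E(\hat p_{\rm av}-\bar p)^2,\qquad
\mathcal R_{\rm vec}=\inf\sup\tfrac1n\mathbb E\|\hat p-p\|_2^2 .
$$

The infima are over estimators, and the suprema are over $p\in\mathcal P$ and $\pi_1,\dots,\pi_m\in\mathcal S_\ell$. The relevant sample sizes are

$$
N=\sum_{j:\,d_j\ge2}d_j,\qquad \Lambda_\ell=\Big(\sum_{j:\,d_j>T}d_j^{\,\ell}\Big)^{1/\ell}\le N .
$$

**A polynomial that fixes the scale.** Put $L=T+1$. Below, $\sum_{\mathbf k}$ runs over ordered tuples $(k_1,\dots,k_L)$ of distinct labels.

**Proposition 1.** *Suppose distinct workers $i_1,\dots,i_L$ with positive reliabilities answer task $j$. Then*

$$
\mathbb E\sum_{\mathbf k}\prod_{a=1}^L\Big(\mathbb 1\{A_{i_aj}=k_a\}-\frac{1-tp_{i_a}}K\Big)
=\Big(\prod_{a=1}^Lp_{i_a}\Big)\sum_{\mathbf k}\prod_{a=1}^L\Big(\pi_{jk_a}+\frac{t-1}K\Big).
$$

*The largest real root of this polynomial in $t$ is $1$, with multiplicity $L-|\mathrm{supp}\,\pi_j|$.*

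*Proof.* The identity follows from (1) and independence. The right side has nonnegative coefficients in $t-1$. Every tuple contains at least $L-|\mathrm{supp}\,\pi_j|\ge1$ labels outside the support, and some tuple contains exactly that many. ∎

Thus all tasks share one root, whatever their plausible answers. Its multiplicity is largest for a task with no confusion, which explains why easy tasks produce the slowest rate.

## 4. Proposed Algorithm

Assume that $J=\{j:d_j>T\}$ is nonempty. Define

$$
\kappa=\frac1N\sum_{j:\,d_j\ge2}d_j\|\pi_j-u\|_2^2,\qquad x^*=\kappa^{-1/2}.
$$

Since $1/T-1/K\le\|\pi_j-u\|_2^2\le1$, we have $x^*\in[1,K]$. Stage 1 estimates $p/x^*$ and Stage 2 estimates $x^*$.

Partition the workers into $B$ fixed blocks $G_a$ whose sizes $n_a$ differ by at most one. For $d_j\ge2$, put

$$
\lambda_{ja}=\frac{n}{n_ad_j}|W_j\cap G_a|,\qquad
V_{ja}=\frac{n}{n_ad_j}\sum_{i\in W_j\cap G_a}(e_{A_{ij}}-u).
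$$

We write $V_{jak}$ for the $k$-th entry of $V_{ja}$.

### 4.1 Stage 1: Relative reliabilities from agreements

**Algorithm 1.**

1. For $i\notin G_b$ and $a\ne b$, compute
$$
U_{ib}=\frac{n(n-1)}{Nn_b}\sum_{j:\,d_j\ge2,\ i\in W_j}\frac1{d_j-1}\sum_{i'\in W_j\cap G_b}\Big(\mathbb 1\{A_{ij}=A_{i'j}\}-\frac1K\Big),
\qquad M_{ab}=\frac1{n_a}\sum_{i\in G_a}U_{ib}.
$$
2. Choose a set $\mathcal G$ of $L+1$ blocks maximizing $\min_{a\ne b\in\mathcal G}M_{ab}$. Renumber so that these blocks, in their original order, are $G_0,\dots,G_L$.
3. Let $M'_{ab}$ be $M_{ab}$ clipped to $[\beta,1]$, where $\beta=\eta^4/(8K^2)$. For $a\in\mathcal G$, set $\hat y_a=(M'_{ab}M'_{ab'}/M'_{bb'})^{1/2}$, where $b,b'$ are the first two other blocks of $\mathcal G$.
4. Set $\hat z_i=U_{i0}/\hat y_0$ for $i\notin G_0$, and $\hat z_i=U_{i1}/\hat y_1$ for $i\in G_0$.

### 4.2 Stage 2: The scale from complex roots

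Blocks $1,\dots,L$ supply the factors in Proposition 1. Block $0$ supplies weights that keep each factor of constant order at the true scale. Noise can split a multiple root into nonreal roots, so we rank all nearby complex roots by

$$
\phi(z)=\operatorname{Re}z-L|\operatorname{Im}z|.
$$

**Algorithm 2.**

1. Run Algorithm 1. Let $D=\max_jd_j=d_{j_0}$, $Q=\sum_{j\in J}(d_j/D)^\ell$, and $R=Q^{1/(4L)}$.
2. Compute the preliminary estimate $\tilde x=-K\min_kV_{j_00k}/\hat y_0$.
3. With $w_{jk}=(V_{j0k}-\min_{k'}V_{j0k'}+d_j^{-1/2})^{-1}$, form
$$
S(x)=\frac1Q\sum_{j\in J}\Big(\frac{d_j}D\Big)^{\ell/2}\sum_{\mathbf k}\prod_{a=1}^Lw_{jk_a}\Big(V_{jak_a}+\frac{\lambda_{ja}\hat y_a}{K}\,x\Big). \tag{2}
$$
4. Let $\hat x$ be the largest value of $\phi(z)$ over the roots $z$ of $S$ with $|z-\tilde x|\le R/\sqrt D$. If there is no such root, or $S\equiv0$, let $\hat x=\tilde x$. Clip $\hat x$ to $[1,K]$.
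5. Output $\hat p_i=\hat x\hat z_i$ and $\hat p_{\rm av}=\frac{\hat x}n\sum_i\hat z_i$, each clipped to $[0,1]$, and $\hat\kappa=\hat x^{-2}$.

For fixed $K$ and $\eta$, this takes $O(n+m+N)$ operations and one root computation of degree at most $L$. When all $d_j$ are equal, the algorithm does not depend on $\ell$.

## 5. Performance Analysis

The first theorem needs no distributional assumption on the tasks and no gaps between their answer probabilities.

**Theorem 1 (Guarantees for Algorithm 2).** *Suppose some task has more than $T$ answers. For all $p\in\mathcal P$ and $\pi_1,\dots,\pi_m\in\mathcal S_\ell$,*

$$
\mathbb E(\hat p_{\rm av}-\bar p)^2+\mathbb E(\hat\kappa-\kappa)^2\lesssim\frac1{\Lambda_\ell},
$$

$$
\frac1n\mathbb E\|\hat p-p\|_2^2\lesssim\frac nN+\frac1{\Lambda_\ell},\qquad
\mathbb E\|\hat p-p\|_\infty^2\lesssim\frac{n\log n}N+\frac1{\Lambda_\ell}.
$$

The proof is in Appendices A and B.

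For the converse we also allow *adaptive schemes*. At each step, such a scheme uses past answers and independent randomness either to query a new worker–task pair or to stop. The numbers $d_j$ are then random.

**Theorem 2 (Minimax rates).** *(a) For every $\ell\in[T]$ and every allocation $(d_1,\dots,d_m)$,*

$$
\mathcal R_{\rm av}\asymp1\wedge\frac1{\Lambda_\ell},\qquad
\mathcal R_{\rm vec}\asymp1\wedge\Big(\frac nN+\frac1{\Lambda_\ell}\Big).
$$

*(b) Suppose an adaptive scheme collects at most $T$ answers on each task outside a fixed set $J$, and satisfies $\mathbb E\sum_{j\in J}d_j^{\,\ell}\le\Lambda^\ell$ for all parameter values. Then every estimator of $\bar p$ has worst-case mean squared error $\gtrsim1\wedge\Lambda^{-1}$.*

The proof is in Appendix C. If no task has more than $T$ answers, then $\Lambda_\ell=0$, and the risk stays bounded away from zero however large $m$ and $n$ are. If every task has $d>T$ answers, then $\Lambda_\ell=dm^{1/\ell}$, and one estimator is optimal for all $\ell$ at once.

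The following consequences are proved in Appendix D. The first concerns the sampling scheme of Jeong and Chung.

**Corollary 1 (Independent sampling).** *If each worker–task pair is observed independently with probability $s\ge1/n$, then*

$$
\mathcal R_{\rm av}\asymp\frac1{ns\,m^{1/\ell}},\qquad
\mathcal R_{\rm vec}\asymp1\wedge\Big(\frac1{ms}+\frac1{ns\,m^{1/\ell}}\Big).
$$

*The upper bound holds for $\mathbb E\|\hat p-p\|_\infty^2$ with $\log n/(ms)$ in place of $1/(ms)$.*

Given the top two answers of every task, the estimator in Lemma 1 of Jeong and Chung has squared error of order $1/(ms)$ per worker. Corollary 1 with $\ell=T=2$ shows that no estimator attains this rate from the answers alone once $m\gg n^2$.

**Corollary 2 (Average confusion).** *In the top-two model with $d\ge3$ answers per task, the minimax mean squared error for $\frac1m\sum_jq_j(1-q_j)$ has order $1/(d\sqrt m)$. If $p$ is known, it is $O(1/(dm))$.*

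The proof gives a Dawid–Skene crowd that cannot be reliably distinguished from a top-two crowd in which every task has $1-q_j\asymp d^{-1/2}m^{-1/4}$.

**Corollary 3 (Optimal use of a budget).** *Let $n\le N_0\le nm$. In the top-$T$ model, the smallest worst-case mean squared error for $\bar p$, over all adaptive schemes using at most $N_0$ answers, has order $(N_0n^{T-1})^{-1/T}$. Giving $\lfloor N_0/n\rfloor$ tasks to all workers attains it.*

## 6. Discussion

Pairwise agreement tells us which workers are better. Deciding how good they are requires tasks with more answers than plausible choices, and in the worst case the value of such a task grows as the $T$-th power of its redundancy. This suggests adding a small, heavily annotated set of tasks to a sparse dataset. These tasks need no gold labels.

Our results are theoretical. The constants, including the minimum crowd size $B$, are not optimized, and we have not determined their dependence on $K$. We also retain the assumptions that guessing is uniform and that a bound $T<K$ is known.

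## Appendix A. Performance Analysis of Algorithm 1

The standard inequalities (I1)–(I4) are listed in Appendix E. Let $c_a$ be the mean of $p_i$ over $G_a$, and put $y_a=c_a/x^*$ and $z_i=p_i/x^*$. Note that $n/(2B)\le n_a\le2n/B$, so $0\le\lambda_{ja}\le2B$.

Applying (I1) to the answers given $W_j$, and then to the sample $W_j$, gives

$$
V_{jak}=c_a(\pi_{jk}-1/K)+O_*(d_j^{-1/2}),\qquad\lambda_{ja}=1+O_*(d_j^{-1/2}). \tag{3}
$$

**Lemma 1.** *For $i\notin G_b$ and $a\ne b$,*

$$
\mathbb E(U_{ib}-z_iy_b)^2\lesssim n/N,\qquad M_{ab}=y_ay_b+O_*(N^{-1/2}).
$$

*If $n\log n\le N$, then also $\mathbb E\max_{i\notin G_b}(U_{ib}-z_iy_b)^2\lesssim n\log n/N$.*

*Proof.* Two distinct workers $i,i'$ both receive task $j$ with probability $d_j(d_j-1)/(n(n-1))$. Given that they do,

$$
\mathbb E\big[\mathbb 1\{A_{ij}=A_{i'j}\}-1/K\big]=p_ip_{i'}\|\pi_j-u\|_2^2 .
$$

Hence $\mathbb EU_{ib}=\kappa p_ic_b=z_iy_b$ and $\mathbb EM_{ab}=y_ay_b$.

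The contribution of task $j$ to $U_{ib}$ is at most $2Bn/N$ in absolute value, and it is nonzero with probability at most $d_j/n$. The contributions are independent, so the variance is at most $4B^2n/N$. The bound on the maximum follows from (I3).

Finally,

$$
M_{ab}=\frac1N\sum_{j:\,d_j\ge2}\frac{(n-1)d_j^2}{n(d_j-1)}\langle V_{ja},V_{jb}\rangle .
$$

By (3), the $j$-th summand deviates from its mean by $O_*(\sqrt{d_j})$. Apply (I2). ∎

**Reduction to a fixed set of blocks.** Call a set of $L+1$ blocks *good* if $y_ay_b\ge\beta$ for all distinct $a,b$ in it.

At least $T+2=L+1$ blocks have $c_a\ge\eta^2/2$. Otherwise,

$$
\eta^2\le\bar p\le2(T+1)/B+\eta^2/2<\eta^2 .
$$

These blocks satisfy $y_ay_b\ge2\beta$. The selected set is therefore good whenever all $|M_{ab}-y_ay_b|\le\beta/2$. By Lemma 1, this fails with probability $O(1/N)$.

All our losses are bounded. So each risk is at most $O(1/N)$ plus the sum, over good sets $\mathcal G$, of the risk of the algorithm run with that fixed $\mathcal G$. The number of sets is bounded by a constant. From now on, $\mathcal G$ is a deterministic good set.

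For $a\in\mathcal G$ we then have $c_a\ge y_a\ge\beta$. The formula for $\hat y_a$ is Lipschitz on $[\beta,1]^3$, so

$$
\beta\le\hat y_a\le\beta^{-1/2},\qquad\hat y_a=y_a+O_*(N^{-1/2}). \tag{4}
$$

The average of $\hat z_i$ over a block $G_a$ equals $M_{ab}/\hat y_b$ with $b=0$ or $b=1$. Lemma 1 and (4) thus give

$$
\mathbb E(\hat z_i-z_i)^2\lesssim\frac nN,\qquad
\frac1n\sum_i(\hat z_i-z_i)=O_*(N^{-1/2}),\qquad
\mathbb E\|\hat z-z\|_\infty^2\lesssim\frac{n\log n}N, \tag{5}
$$

where the last bound assumes $n\log n\le N$.

## Appendix B. Performance Analysis of Algorithm 2

We compare $S$ with a polynomial that has nonnegative coefficients, and then show that the selected root is stable.

### B.1 Approximating the polynomial

**Lemma 2.** *For $j\in J$, $a\in[L]$, every label $k$, and every tuple $\mathbf k$,*

$$
w_{jk}\Big(V_{jak}+\frac{\lambda_{ja}c_a}K\Big)=O_*(1),\qquad
\mathbb E\prod_{a=1}^L\lambda_{ja}w_{jk_a}\gtrsim\prod_{a=1}^L\big(\pi_{jk_a}+d_j^{-1/2}\big)^{-1}.
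$$

*Proof.* Since $\min_k\pi_{jk}=0$, (3) gives

$$
w_{jk}^{-1}=c_0\pi_{jk}+O_*(d_j^{-1/2}).
$$

Multiplying by $w_{jk}\in(0,\sqrt{d_j}]$ shows that $w_{jk}\pi_{jk}=O_*(1)$. Also $V_{jak}+\lambda_{ja}c_a/K=c_a\pi_{jk}+O_*(d_j^{-1/2})$. This proves the first claim.

Let $H=\prod_{a=1}^L\lambda_{ja}\le(2B)^L$. Since $d_j\ge L$,

$$
\mathbb EH=\frac{n^L}{d_j^L}\prod_{t=0}^{L-1}\frac{d_j-t}{n-t}\ge\frac{L!}{L^L}.
$$

By Cauchy–Schwarz,

$$
(\mathbb EH)^2\le\mathbb E\Big[H\prod_aw_{jk_a}\Big]\ \mathbb E\Big[H\prod_aw_{jk_a}^{-1}\Big].
$$

By Hölder's inequality, the last factor is $\lesssim\prod_a(\pi_{jk_a}+d_j^{-1/2})$. ∎

Put $\tilde S(\zeta)=S(x^*+\zeta)\prod_{a=1}^L(K/\hat y_a)$.

**Lemma 3.** *There is a deterministic polynomial $P$ of degree $L$, with nonnegative coefficients and $P(0)=0$, such that*

$$
P(t)\ge\varepsilon_1(1\wedge t\sqrt D)^\ell\qquad(t\ge0) \tag{6}
$$

*for a constant $\varepsilon_1>0$. There are also random variables $0\le\tau=O_*(N^{-1/2})$ and $1\le\Xi=O_*(1)$ such that, for all $\zeta\in\mathbb C$,*

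$$
|\tilde S(\zeta)-P(\zeta)|\le P(|\zeta|+\tau)-P(|\zeta|)+\frac{\Xi}{\sqrt Q}\big(1+\sqrt D(|\zeta|+\tau)\big)^L. \tag{7}
$$

*Proof.* Let $F(\gamma)$ be the expression (2) with $\hat y_ax$ replaced by a free variable $\gamma_a$. Let $\bar F(\gamma)=\mathbb EF(\gamma)$.

*The mean.* Condition on the counts $|W_j\cap G_a|$ and on the data from block $0$. The sets $W_j\cap G_a$, $a\in[L]$, are then independent uniform subsets of the given sizes. The vectors $V_{ja}$ are conditionally independent, with means $\lambda_{ja}c_a(\pi_j-u)$. Therefore

$$
\bar F(\gamma)=\sum_{j\in J}\sum_{\mathbf k}\alpha_{j\mathbf k}\prod_a\Big(c_a\pi_{jk_a}+\frac{\gamma_a-c_a}K\Big),\qquad
\alpha_{j\mathbf k}=\frac{(d_j/D)^{\ell/2}}Q\,\mathbb E\prod_a\lambda_{ja}w_{jk_a}.
$$

Define

$$
P(\zeta)=\sum_{j\in J}\sum_{\mathbf k}\alpha_{j\mathbf k}\prod_a(Kx^*\pi_{jk_a}+\zeta).
$$

Its coefficients are nonnegative. Every tuple contains a label of probability zero, so $P(0)=0$.

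Let $0\le t\le D^{-1/2}$. For each $j$, keep only one tuple that contains $L-\ell$ labels of probability at least $\eta$. The ratio $(\pi_{jk}+t)/(\pi_{jk}+d_j^{-1/2})$ is at least $\eta/2$ for these labels, and at least $t\sqrt{d_j}$ for every label. Lemma 2 gives

$$
P(t)\gtrsim\frac1Q\sum_{j\in J}(d_j/D)^{\ell/2}(t\sqrt{d_j})^\ell=(t\sqrt D)^\ell .
$$

Since $P$ is increasing on $[0,\infty)$, (6) follows.

*The error from Stage 1.* Put $x_a=c_a/\hat y_a$ and $\tau=K\max_{a\in[L]}|x_a-x^*|$. By (4), $\tau=O_*(N^{-1/2})$. At $\gamma_a=(x^*+\zeta)\hat y_a$,

$$
\frac K{\hat y_a}\Big(c_a\pi_{jk}+\frac{\gamma_a-c_a}K\Big)=Kx^*\pi_{jk}+\zeta+(x_a-x^*)(K\pi_{jk}-1).
$$

The last term has absolute value at most $\tau$. Expanding the products gives

$$
\Big|\bar F(\gamma)\prod_a(K/\hat y_a)-P(\zeta)\Big|\le P(|\zeta|+\tau)-P(|\zeta|).
$$

*The fluctuation.* Expand

$$
F(\gamma)-\bar F(\gamma)=\sum_{I\subseteq[L]}\xi_I\prod_{a\in I}(\gamma_a-c_a).
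$$

Here $\xi_I=Q^{-1}\sum_{j\in J}(d_j/D)^{\ell/2}(X_{jI}-\mathbb EX_{jI})$, where

$$
X_{jI}=\sum_{\mathbf k}\prod_{a\in I}\frac{w_{jk_a}\lambda_{ja}}K\prod_{a\notin I}w_{jk_a}\Big(V_{jak_a}+\frac{\lambda_{ja}c_a}K\Big).
$$

These variables are independent over $j$, and they are $O_*(D^{|I|/2})$ by Lemma 2. So (I2) gives $\xi_I=O_*(Q^{-1/2}D^{|I|/2})$.

The expansion is an identity in $\gamma$, so it holds at the random point $\gamma_a=(x^*+\zeta)\hat y_a$. There, $|\gamma_a-c_a|\lesssim|\zeta|+\tau$. Taking $\Xi=1+C\max_I\sqrt Q\,D^{-|I|/2}|\xi_I|$ with a large constant $C$ proves (7). ∎

### B.2 Stability of the selected root

**Lemma 4.** *Let $P\not\equiv0$ and $f$ be polynomials of degree at most $L$, where $P$ has nonnegative coefficients and $P(0)=0$. Let $\rho>0$ and $r\ge2^L\rho$. Suppose that*

$$
|f(\zeta)-P(\zeta)|\le\tfrac12P(\max\{|\zeta|,\rho\})\qquad\text{for }|\zeta|\le r. \tag{8}
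$$

*Then $f\not\equiv0$, $f$ has a root of modulus at most $2^L\rho$, and every root $\zeta$ of modulus at most $r$ satisfies $\phi(\zeta)\le\rho$.*

*Proof.* If $\phi(\zeta)>\rho$, then $|\zeta|>\rho$ and $|\arg\zeta|<1/L$. Hence

$$
\operatorname{Re}P(\zeta)\ge\cos(1)P(|\zeta|)>\tfrac12P(|\zeta|).
$$

If also $|\zeta|\le r$, then (8) shows that $f(\zeta)\ne0$.

Now let $t=2^L\rho$. Since $P$ has nonnegative coefficients and no constant term, $P(t)\ge2^LP(\rho)>0$. By (8),

$$
|f(t)|\ge\tfrac12P(t)\ge2^L|f(0)|.
$$

In particular $f\not\equiv0$. If all roots $\zeta_i$ of $f$ had modulus greater than $t$, then $|f(t)/f(0)|=\prod_i|1-t/\zeta_i|<2^L$, a contradiction. ∎

### B.3 Proof of Theorem 1

Since $\min_k\pi_{j_0k}=0$ and $N\ge D$, (3) and (4) give $\tilde x=x^*+O_*(D^{-1/2})$. For a large constant $C_1$, define

$$
\rho=C_1\Big(\tau+D^{-1/2}(\Xi/\sqrt Q)^{1/\ell}\Big),\qquad r=2R/\sqrt D .
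$$

Because $\Lambda_\ell=DQ^{1/\ell}\le N$, we have $\rho=O_*(\Lambda_\ell^{-1/2})$.

Let $\mathcal E$ be the event that

$$
|\tilde x-x^*|\le r/4,\qquad2^L\rho\le r/4,\qquad5^L\Xi\le\varepsilon_1Q^{1/4}/4 .
$$

Since $Q\ge1$, each condition can fail only if an $O_*(1)$ variable exceeds $R=Q^{1/(4L)}$. Markov's inequality with exponent $16L$ gives $\mathbb P(\mathcal E^c)\lesssim Q^{-4}$.

We verify (8) for $f=\tilde S$ on $\mathcal E$. Let $|\zeta|\le r$ and $t=\max\{|\zeta|,\rho\}$, so that $\tau\le t/C_1$ and $t\le r$. By convexity of $P$ on $[0,\infty)$,

$$
P(|\zeta|+\tau)-P(|\zeta|)\le P(t+\tau)-P(t)\le\big((1+1/C_1)^L-1\big)P(t)\le P(t)/4 .
$$

The remaining term of (7) is at most $\Xi Q^{-1/2}(1+2t\sqrt D)^L$. We bound it using (6).

- If $t\sqrt D\le1$, it is at most $3^L\Xi Q^{-1/2}\le3^L(t\sqrt D/C_1)^\ell\le P(t)/4$.
- If $1<t\sqrt D\le2R$, it is at most $5^L\Xi Q^{-1/4}\le\varepsilon_1/4\le P(t)/4$.

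So Lemma 4 applies. On $\mathcal E$, the search disc $\{|z-\tilde x|\le r/2\}$ contains the disc of radius $2^L\rho$ about $x^*$ and lies within the disc of radius $r$ about $x^*$. Hence $|\hat x-x^*|\le(L+1)2^L\rho$ on $\mathcal E$.

On every outcome,

$$
|\hat x-x^*|\le|\tilde x-x^*|+(L+1)R/\sqrt D=O_*(R/\sqrt D).
$$

Using Cauchy–Schwarz on $\mathcal E^c$, we obtain

$$
\mathbb E(\hat x-x^*)^2\lesssim\frac1{\Lambda_\ell}+\frac{R^2}{DQ^2}\lesssim\frac1{\Lambda_\ell}. \tag{9}
$$

This proves the bound for $\hat\kappa$, since $x\mapsto x^{-2}$ is Lipschitz on $[1,K]$. The other bounds follow from (5), (9) and

$$
\hat x\hat z_i-p_i=\hat x(\hat z_i-z_i)+(\hat x-x^*)z_i ,
$$

because clipping cannot increase an error. When $n\log n>N$, the $\ell_\infty$ bound is trivial. ∎

## Appendix C. Proof of Theorem 2

### C.1 Moment matching and indistinguishability

**Lemma 5.** *Let $\mathcal X$ be a subset of a finite-dimensional real affine space $\mathcal H$. Suppose no nonzero polynomial on $\mathcal H$ of degree at most $k$ vanishes on all of $\mathcal X$. Then there is a finitely supported law $\nu$ on $\mathcal X$ with the following property. For every affine map $\Phi:\mathcal H\to\mathcal H$ close enough to the identity, some law $\nu'$ on $\mathrm{supp}\,\nu$ satisfies*

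$$
\int f\,d\nu'=\int f\circ\Phi\,d\nu\qquad\text{for all polynomials }f\text{ of degree at most }k.
$$

*Proof.* Evaluations at points of $\mathcal X$ span the dual of this polynomial space. Choose a finite set $\mathcal X_0\subseteq\mathcal X$ whose evaluations form a basis, and let $(f_x)_{x\in\mathcal X_0}$ be the dual basis. Then $f=\sum_xf(x)f_x$ for every $f$.

Let $\nu$ be uniform on $\mathcal X_0$ and set $\nu'(x)=\int f_x\circ\Phi\,d\nu$. The required identity follows by linearity, and $f=1$ shows that the weights sum to one. They equal $1/|\mathcal X_0|$ at the identity map, so they remain positive nearby. ∎

**Lemma 6.** *Let $\theta$ be a probability vector with entries at least $1/(2K)$. Let $\mu_0,\mu_1$ be laws on $\{v:\sum_kv_k=0,\ \|v\|_2\le1\}$ with equal moments up to order $\ell-1$. Under hypothesis $b\in\{0,1\}$, let the tasks produce independent answer sequences, regardless of which workers are queried, as follows.*

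- *A task $j\in J$ draws $v_j\sim\mu_b$ and then gives i.i.d. answers from $\theta+\sigma v_j$.*
- *The answers available on a task outside $J$ have the same joint law under both hypotheses.*

*There is a constant $\varepsilon_2\in(0,1/(4K)]$ with the following property. If an adaptive scheme has $\mathbb E_b\sum_{j\in J}d_j^{\,\ell}\le\Lambda^\ell$ for $b=0,1$, and $0<\sigma\le\varepsilon_2(1\wedge\Lambda^{-1/2})$, then the two laws of its transcript are within total variation distance $1/2$.*

*Proof.* *One task.* For a string of answers $a_1,\dots,a_d$, define

$$
Z=\sum_{t=1}^d(e_{a_t}-\theta),\qquad Y=\sigma(\|Z\|_2+\sqrt d),\qquad
\Psi_b(z)=\int\prod_{t=1}^d\Big(1+z\,\frac{\sigma v_{a_t}}{\theta_{a_t}}\Big)\mu_b(dv).
$$

The string has probability $\Psi_b(1)\prod_t\theta_{a_t}$. We claim that

$$
Y\le2\quad\Longrightarrow\quad\Psi_b(1)\gtrsim1\ \text{ and }\ |\Psi_1(1)-\Psi_0(1)|\lesssim Y^\ell. \tag{10}
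$$

The case $d=0$ is trivial. Otherwise, put $\omega_t=\sigma v_{a_t}/\theta_{a_t}$, so that $|\omega_t|\le1/2$. Since $\sum_kv_k=0$,

$$
\Big|\sum_t\omega_t\Big|=\sigma\Big|\sum_k\frac{v_kZ_k}{\theta_k}\Big|\le2KY,\qquad\sum_t\omega_t^2\le4K^2Y^2 .
$$

The first part of (10) follows from $\log(1+\omega)\ge\omega-\omega^2$ for $|\omega|\le1/2$.

For complex $w$ we have $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$. Hence $|\Psi_b(z)|\lesssim1$ on the disc $|z|\le2/Y$. Moment matching makes $\Psi_1-\Psi_0$ vanish to order at least $\ell$ at zero. The maximum principle applied to $(\Psi_1-\Psi_0)/z^\ell$ on this disc gives the second part.

*Truncation.* Stop the scheme as soon as some task $j\in J$ has $Y_j>1$. Let $d_j,Z_j,Y_j$ now denote final values in this truncated run. One answer changes $Y_j$ by at most $3\sigma\le1$, so $Y_j\le2$ for all $j\in J$.

Given all the $v_j$, the process $Z_j-\sigma d_jv_j$ is a martingale. Its increments are bounded and vanish unless task $j$ is queried. By (I2), applied to each coordinate,

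$$
\mathbb E_b\|Z_j-\sigma d_jv_j\|_2^{2\ell}\lesssim\mathbb E_bd_j^{\,\ell}.
$$

Also $\sigma d_j\le2\sqrt{d_j}$, because $Y_j\le2$. Therefore

$$
\epsilon:=\max_b\mathbb E_b\sum_{j\in J}Y_j^{2\ell}\lesssim(\sigma^2\Lambda)^\ell\le\varepsilon_2^{2\ell}.
$$

Under either hypothesis, truncation occurs with probability at most $\epsilon$.

*Divergence.* The likelihood ratio of the truncated transcripts is $\prod_{j\in J}X_j$, where $X_j$ is $\Psi_1(1)/\Psi_0(1)$ evaluated on the answers of task $j$.

Under hypothesis $0$, the law of the next answer on a task, given the whole past, depends only on that task's earlier answers. Each $X_j$ is therefore a martingale. The run has at most $nm$ steps, so $\mathbb E_0X_j=1$. Using $x-1-\log x\le(x-1)^2/x$ and (10),

$$
\mathrm{KL}=\sum_{j\in J}\mathbb E_0[X_j-1-\log X_j]\lesssim\sum_{j\in J}\mathbb E_0Y_j^{2\ell}\le\epsilon .
$$

By Pinsker's inequality, the untruncated transcripts are within total variation distance $C\sqrt\epsilon+2\epsilon$. This is at most $1/2$ when $\varepsilon_2$ is small. ∎

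### C.2 Proof of part (b)

Let $\sigma=\varepsilon_2(1\wedge\Lambda^{-1/2})$ and $\delta=\varepsilon_3\sigma$, where $\varepsilon_3\le1$ is a small constant. Under hypothesis $0$, all workers have reliability $1/2$. Under hypothesis $1$, all have reliability $(1-\delta)/2$. Both vectors lie in $\mathcal P$. The answer distributions on a task $\pi$ are, respectively,

$$
\frac{u+\pi}2\quad\text{and}\quad\frac{u+\Phi_\delta(\pi)}2,\qquad\text{where }\Phi_\delta(\pi)=(1-\delta)\pi+\delta u .
$$

We draw the tasks independently from the following priors.

*Tasks outside $J$.* Take $\mathcal H=\{\pi:\sum_k\pi_k=1\}$ and $\mathcal X=\mathcal S_\ell$. A polynomial of degree at most $T$ on $\mathcal H$ is the restriction of a homogeneous polynomial of degree $T$. Suppose it vanishes on $\mathcal X$.

The set $\mathcal X$ contains a relatively open part of every face of the simplex with $T$ vertices. The homogeneous polynomial thus vanishes on every coordinate subspace of dimension $T$. Each of its monomials involves at most $T$ variables, so all its coefficients are zero. The argument still works if we remove ties from $\mathcal X$, as the convention $q_j>1/2$ requires.

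Apply Lemma 5 with $k=T$ and $\Phi=\Phi_\delta$. Draw $\pi_j\sim\nu'$ under hypothesis $0$ and $\pi_j\sim\nu$ under hypothesis $1$. The first $T$ answers then have exactly the same joint law under both.

*Tasks in $J$.* Let $\pi^0$ be uniform on $\{1,\dots,T+1-\ell\}$. Take $\mathcal H=\{v:\sum_kv_k=0\}$, with coordinates $v_2,\dots,v_K$. Let $\mathcal X$ consist of those $v\in\mathcal H$ with $\|v\|_2\le1$ for which $v_2,\dots,v_K$ are nonnegative and at most $\ell-1$ of them are nonzero.

For $v\in\mathcal X$ we have $\pi^0+\sigma v\in\mathcal S_\ell$. The monomial argument above shows that Lemma 5 applies with $k=\ell-1$. Moreover,

$$
\Phi_\delta(\pi^0+\sigma v)=\pi^0+\sigma\Phi(v),\qquad\Phi(v)=(1-\delta)v+\varepsilon_3(u-\pi^0).
$$

For small $\varepsilon_3$, the map $\Phi$ is close to the identity, uniformly in $\sigma$. Let $\nu,\nu'$ be the resulting laws. Set $\pi_j=\pi^0+\sigma v$, with $v\sim\nu'$ under hypothesis $0$ and $v\sim\nu$ under hypothesis $1$.

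Now apply Lemma 6 with $\theta=(u+\pi^0)/2$. Here $\mu_0$ is the law of $v/2$ under $\nu'$, and $\mu_1$ is the law of $\Phi(v)/2$ under $\nu$. The two values of $\bar p$ differ by $\delta/2$, so (I4) gives risk $\gtrsim\delta^2\asymp1\wedge\Lambda^{-1}$. ∎

### C.3 Proof of part (a)

The upper bounds follow from Theorem 1 and the trivial bound $1$. Part (b), with $J=\{j:d_j>T\}$, gives

$$
\mathcal R_{\rm vec}\ge\mathcal R_{\rm av}\gtrsim1\wedge\Lambda_\ell^{-1}.
$$

It remains to show that $\mathcal R_{\rm vec}\gtrsim1\wedge(n/N)$. Let $p$ range over $\{1/2,1/2+\delta\}^n$ with $\delta\le1/4$. If $d_j\ge2$, set $\pi_j=\pi^0$. Otherwise, let $\pi_j$ be an independent uniform cyclic shift of $\pi^0$. A single answer to such a task is uniform and carries no information about $p$.

All answer probabilities are at least $1/(4K)$, and each worker answers $N/n$ tasks with $d_j\ge2$ in expectation. Two vectors $p$ that differ in one coordinate therefore give laws with KL divergence at most $4K\delta^2N/n$. Take $\delta^2$ to be a small multiple of $1\wedge(n/N)$, and apply Pinsker's inequality and (I4). ∎

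## Appendix D. Proofs of the Corollaries

**Corollary 1.** Put $d=ns\ge1$. Given the independent counts $d_j\sim\mathrm{Bin}(n,s)$, the assignment is that of Section 3. By Bernstein's inequality, $d_j=d+O_*(\sqrt d)$.

For $k\in\{1,\ell\}$, let $X_j=d_j^k\mathbb 1\{d_j>T\}$. Then $X_j=d^k+O_*(d^{k-1/2})$, so $\operatorname{var}X_j\lesssim d^{2k-1}$. Increasing functions of one random variable are nonnegatively correlated, so

$$
\mathbb EX_j\ge d^k\,\mathbb P(\mathrm{Bin}(n,1/n)>T)\gtrsim d^k .
$$

By Chebyshev's inequality, $N\gtrsim md$ and $\Lambda_\ell\gtrsim dm^{1/\ell}$ except with probability $O(1/(md))$. Theorem 1 now gives the upper bounds.

For the lower bounds, apply Theorem 2(b) with $J=[m]$, using $\mathbb E\sum_jd_j^{\,\ell}\lesssim md^\ell$. The term $1\wedge(ms)^{-1}$ follows as in Appendix C.3, with $\pi_j=\pi^0$ for all $j$. ∎

**Corollary 2.** Here $\kappa=1-1/K-\frac2m\sum_jq_j(1-q_j)$, so Theorem 1 gives the upper bound. If $p$ is known, choose two blocks with $c_a,c_b\ge\eta^2/2$. By Lemma 1, $M_{ab}/(c_ac_b)$ estimates $\kappa$ with mean squared error $O(1/(dm))$.

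For the lower bound, let $\sigma=\varepsilon_2d^{-1/2}m^{-1/4}$ and $g_j=1$ for all $j$. Compare two hypotheses:

- $p_i=(1-\sigma)/2$ and $q_j=1$;
- $p_i=1/2$ and $q_j=1-\sigma(K-1)/K$, with the $h_j$ independent and uniform on $\{2,\dots,K\}$.

With $\theta=(u+e_1)/2$, the answer distributions are $\theta+\sigma v$, where $v=(u-e_1)/2$ in the first case and $v=\frac{K-1}{2K}(e_{h_j}-e_1)$ in the second. These have the same mean, so Lemma 6 applies with $\ell=2$ and $\Lambda=d\sqrt m$. The target equals $0$ in the first case and has order $\sigma$ in the second. Apply (I4). ∎

**Corollary 3.** Since $d_j\le n$, every scheme satisfies $\sum_jd_j^T\le N_0n^{T-1}$. Theorem 2(b) with $J=[m]$ gives the lower bound. The stated allocation has $\Lambda_T^T=\lfloor N_0/n\rfloor n^T\ge N_0n^{T-1}/2$, and Theorem 1 gives the upper bound. ∎

## Appendix E. Useful Inequalities

**(I1) Hoeffding (1963).** Let $\bar X$ be the average of $d$ variables in $[-1,1]$ that are independent, or are sampled without replacement from a finite population. Then $\mathbb P(|\bar X-\mathbb E\bar X|>t)\le2e^{-dt^2/2}$. In particular, $\bar X-\mathbb E\bar X=O_*(d^{-1/2})$.

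**(I2) Burkholder (1973).** For martingale differences $X_t$ and $\nu\ge2$,

$$
\mathbb E\Big|\sum_tX_t\Big|^\nu\le C_\nu\,\mathbb E\Big(\sum_tX_t^2\Big)^{\nu/2}.
$$

By Minkowski's inequality, a sum of independent centered variables $X_t=O_*(\epsilon_t)$ is therefore $O_*((\sum_t\epsilon_t^2)^{1/2})$.

**(I3) Bernstein.** If $X$ is a sum of independent centered variables bounded by $b$, with total variance at most $v$, then $\mathbb P(|X|>t)\le2\exp(-t^2/(2v+2bt/3))$. For any $n\ge2$ such sums, a union bound and integration give $\mathbb E\max_iX_i^2\lesssim v\log n+b^2\log^2n$.

**(I4) Le Cam and Assouad** (Tsybakov, 2009, Chapter 2). Suppose a real target is constant under each of two priors, its two values differ by $\delta$, and the data laws are within total variation distance $1/2$. Then every estimator has worst-case mean squared error at least $\delta^2/16$. The same bound holds for $\frac1n\mathbb E\|\hat p-p\|_2^2$ over $\{a,a+\delta\}^n$ if the data laws at neighboring vertices are within distance $1/2$.
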